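# The Cost of Derandomizing Pass Efficient CUR Approximation

Claude

*Autonomous unpublished manuscript*

## 1 Summary

Let the non-zero entries of an $m\times n$ matrix $A$ be listed on disk, once each, in arbitrary order. Drineas and Kannan [9] showed that, for fixed $\epsilon$, two passes and $O(m+n)$ words of RAM suffice to find constantly many columns $C$ and rows $R$ of $A$, and a matrix $U$, with

$$|A-CUR|_2^2\le\epsilon\|A\|_F^2. \tag{1.1}$$

Their algorithm is randomized. We prove that for small $\epsilon$ it has to be, and we determine the price of removing the randomness. Throughout, $m\ge n\ge2$ and the entries are $O(\log m)$-bit integers. RAM means the bits retained from one entry to the next; computation time is not restricted.

(i) Fix $p$, $c$ and $\epsilon\le1/(5p+10)$, and let $m\le n^{O(1)}$. Every deterministic $p$-pass algorithm achieving (1.1) with at most $c$ columns needs $\Omega(mn^{1/p})$ bits. For square matrices and **two passes**, this is $\Omega(n^{3/2})$.

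(ii) The bound holds for 0/1 matrices presented in one fixed, known order, even if only the *indices* of the columns are required. It also holds for the Frobenius norm guarantee of [9].

(iii) The bound is tight up to logarithmic factors. For every $p$, a deterministic $p$-pass algorithm achieves (1.1) with $O(1/\epsilon)$ columns and rows and $\tilde O(mn^{1/p}/\epsilon^2)$ bits.

(iv) The relation between $p$ and $\epsilon$ in (i) is tight up to a constant factor: with $O(1/\epsilon)$ passes, $\tilde O(m/\epsilon)$ bits suffice deterministically.

(v) The whole difficulty lies in using actual columns and rows. An approximation of the same accuracy, not of the form $CUR$, can be found deterministically in **one pass** with $\tilde O(m/\epsilon)$ bits.

Here $\tilde O$ hides a fixed power of $\log m$.

## 2 Introduction

The algorithm of [9] (see also [10, 11]) samples columns and rows by squared length in its first pass and fetches them in its second. The only lower bound in [9] counts the bits needed to write down an approximation. Such a count cannot exceed $\tilde O(m+n)$ for fixed $\epsilon$, and it treats deterministic and randomized algorithms alike.

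Later work gives good reason to expect that the coins can be removed. When $A$ is in memory, deterministic algorithms find nearly optimal sets of columns [5, 8] and optimal CUR decompositions [6]. When whole rows arrive one at a time, Frequent Directions [12] gives a deterministic one-pass sketch, and actual rows can also be selected deterministically [7]. We show that this expectation fails for the *unordered sparse* representation of [9].

The closest negative results for matrices concern one pass. Ghashami and Phillips [13] showed that a natural modification of Frequent Directions cannot retain actual rows. Kamath, Price and Woodruff [15] proved an $\Omega(\sqrt n)$ bound for deterministic low-rank approximation from sparse rows. We know of no earlier bound polynomially larger than $m+n$ for (1.1), with fixed $\epsilon$ and two or more passes.

Tradeoffs with exponent $1/p$ are known for selection [18] and for set cover [3]. Our problem has a particular obstacle: no single distribution on inputs is hard, because random sampling succeeds on all of them. The hard matrix must be built in response to the algorithm. Assadi, Chen and Sun [2] and Ye [20] built such adversaries against one-pass algorithms for coloring and independent sets. With several passes, the adversary must also revise its input in response to each pass without changing the outcome of the earlier ones.

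We achieve this by cutting the stream at $p$ different scales, one for each pass. Correlations planted between columns at one scale are nearly invisible at the scale below. Two ingredients are borrowed: the density-restoring step used in lifting theorems [14], and Marton's coordinate-by-coordinate coupling [16]. The matching algorithms use the barrier method of [4], as developed in [5, 8].

We write $|\cdot|_2$ for the 2-norm, $A^{(j)}$ for the $j$-th column, $A_k$ for a best rank $k$ approximation, and $C^+$ for the pseudoinverse. A deterministic algorithm with $S$ bits of RAM has at most $2^S$ states. Its next state is any function of the current state, the pass number and the triple $(r,j,A_{rj})$ being read. Its output is any function of its final state.

## 3 The lower bound

We first state the bound in the form most easily compared with [9].

**Corollary 3.1.** *There is an absolute constant $a$ with the following property. Suppose $n^{1/p}\ge(2cp)^a\log_2m$ and $\epsilon\le1/(5p+10)$. Let $k\ge1$, and let $\|\cdot\|$ be the 2-norm or the Frobenius norm. Suppose a deterministic $p$-pass algorithm outputs, for every $m\times n$ 0/1 matrix $A$, the indices of at most $c$ columns $C$ with*

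$$\min_X\|A-CX\|^2\le\|A-A_k\|^2+\epsilon\|A\|_F^2 .$$

*Then it uses at least $mn^{1/p}/(2cp)^a$ bits.*

This follows from a theorem which also says how the algorithm fails. Put

$$\theta=\frac1{p+2},\qquad \delta=\frac1{2c}\Big(\frac\theta{20}\Big)^4,\qquad \eta=\frac{\delta^2}4 .$$

**Theorem 3.1.** *Let $m$ and $q$ be powers of two, let $n<m$, and suppose*

$$q\ge16\delta^{-2}\ln m,\qquad q^p\le\frac{\delta n}{2c},\qquad S+1\le\eta\delta^2mq. \tag{3.1}$$

*There is an order of the positions, depending only on $m$ and $n$, with the following property. For every deterministic $p$-pass algorithm with $S$ bits that outputs at most $c$ column indices, there is a 0/1 matrix $A$, presented in this order, on which the chosen columns $C$ satisfy:*

*(a) at least $m/3$ rows of $C$ are zero;*

*(b) for every $X$, in both the 2-norm and the Frobenius norm,*

$$\|A-CX\|^2>\|A-A_1\|^2+\frac\theta5\|A\|_F^2 .$$

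**Remarks:** To obtain Corollary 3.1, use an $m'\times\lfloor n/2\rfloor$ matrix padded with zeros, where $m'$ is the largest power of two not exceeding $m$. Take the largest $q$ allowed by the middle condition of (3.1). Then $q\ge\delta n^{1/p}/(12c)$. Since $1/\delta\le(2cp)^{O(1)}$, the first condition holds when $a$ is large, so a correct algorithm must violate the third.

For fixed $p,c$ and $\epsilon\le1/(5p+10)$, an algorithm for square matrices with $\tilde O(n)$ bits of RAM needs $\Omega(\log n)$ random bits, even to succeed with positive probability. Otherwise we could run it on all seeds at once and output the union of the answers, contradicting the corollary.

**Proof:** The idea is as follows. In its first pass the algorithm can watch only a few columns closely. Once it has watched a column for a $\delta$ fraction of the stream, we fill the rest of that column from a fixed vector $w^1$. In the second pass it turns to other columns, which we would like to fill from a vector $w^2$. We must do so consistently with the first pass.

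A short stretch of the stream seldom contains two entries of these columns from the same row. Within that stretch, copies of a random $w^2$ therefore look like independent bits, and we can nearly match them. Each pass multiplies the length of the stretches by $q$, which is about $S/m$. We can continue as long as $q^p$ is small compared with $n$. In the end, the output columns vanish on most rows where all the $w^i$ vanish. The next four subsections give the details.

### 3.1 The order of the stream

Identify $\{0,\dots,m-1\}$ with the field of $m$ elements, so that addition is bitwise exclusive or. Index the rows by the field and the columns by $n$ distinct non-zero elements. List the positions $(r,j)$ in increasing order of the field product $rj$, breaking ties in a fixed way. Only positions holding a 1 are shown to the algorithm.

Let $b_0$ be the least power of two that is at least $m/n$, and let $b_i=b_0q^i$. By (3.1), $b_p\le\delta m/c$.

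For $1\le i\le p$, cut $\{0,\dots,m-1\}$ into $t_i=m/b_i\ge1/\delta$ intervals of length $b_i$. A *block of level $i$* consists of the positions whose product lies in one interval. Blocks are contiguous in the stream. A block of level $i+1$ is the union of $q$ blocks of level $i$, its *children*. The intervals are the cosets of an additive subgroup, so:

- A block of level $i$ has exactly $b_i$ positions in each column.
- For $j\ne j'$, exactly $b_i$ rows $r$ have $(r,j)$ and $(r,j')$ in the same block of level $i$. Indeed, this happens when $r(j-j')$ lies in the subgroup.

### 3.2 Planting a column

For a 0/1 assignment $\alpha$ to a set of positions, let $\mu(\alpha)$ be its probability when the bits are independent with mean $\theta$.

A *menu* on a block $Q$ of level $i$ consists of a set of *open* columns and a distribution $\nu$ on $\{0,1\}^Q$ such that

$$\nu(y_J=\alpha)\le e^{\eta b_i|J|}\mu(\alpha) \tag{3.2}$$

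for every set $J$ of open columns and every $\alpha$. Here $y_J$ is the restriction of $y$ to the columns $J$. The elements of the support of $\nu$ are the *patterns* of $Q$.

Let $w\in\{0,1\}^m$ and $z\in\{0,1\}^{m\times n}$. Whenever they are random, their bits are independent with mean $\theta$. For a set $K$ of columns, let $x(K;w,z)$ be $z$ with each column in $K$ replaced by $w$.

Given $K$, a position $(r,j)\in Q$ is *crowded* if $(r,j')\in Q$ for some $j'\in K\setminus\{j\}$. It is a *defect* of a pattern $y$ if $j$ is open, the position is not crowded, and

$$x(K;w,z)_{rj}=0,\qquad y_{rj}=1 .$$

Let $d_j(y)$ be the number of defects in column $j$.

Suppose every block of level $i$ has a menu. Call $(w,z)$ *good for level $i$* if, for every such block, every $K$ and all weights $\omega_j\ge0$, the block has a pattern $y$ with

$$\sum_j\omega_jd_j(y)\le\delta b_i\sum_j\omega_j. \tag{3.3}$$

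We need this for all $K$ at once, since the columns that the algorithm watches may depend on $w$. The next lemma is proved in the Appendix.

**Lemma 3.1.** *For any menus on the blocks of level $i$, a random pair $(w,z)$ is good for level $i$ with probability at least $1-4/m^2$.*

**Lemma 3.2.** *Let $(w,z)$ be good for level $i$, where $1\le i<p$. For every $K$ and every block of level $i+1$, one can choose a pattern for each child so that every column has at most $2\delta b_{i+1}$ defects in total.*

**Proof:** Treat the children in turn. Apply (3.3) with $\omega_j=2^{D_j/b_i}$, where $D_j$ counts the defects so far in column $j$. Since $2^s\le1+s$ on $[0,1]$, each child multiplies $\sum_j\omega_j$ by at most $1+\delta$. At the end,

$$D_j/b_i\le\log_2n+q\log_2(1+\delta)\le2\delta q. \qquad\diamond$$

To start the construction, call $(w,z)$ *good for level $0$* if every block $P$ of level 1 satisfies

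$$\sum_{(r,j)\in P}f_rg_j(z_{rj}-\theta)\le\delta nb_1\quad\text{for all }f\in[-1,1]^m,\ g\in[-1,1]^n. \tag{3.4}$$

It suffices to check sign vectors. Since $nb_1\ge mq$, Hoeffding's inequality bounds the failure probability by $m2^{m+n}e^{-2\delta^2mq}\le4/m^2$.

### 3.3 The adversary

Stage $i$ constructs the menus of level $i$. It also assigns to each pattern a *content*, which is what the disk holds in that block if the pattern is chosen. Let $\tau_0$ be the initial state and $Z_0$ the set of all rows.

> **Stage $i$, for $i=1,\dots,p$**
>
> 1. Choose $w^i$ such that $(w^i,z)$ is good for level $i-1$ with probability at least $1/2$ over $z$, and such that $Z_i=\{r\in Z_{i-1}:w^i_r=0\}$ has size at least $(1-\theta)|Z_{i-1}|-\sqrt m$.
>
> 2. Set $K=\emptyset$ and $\tau=\tau_{i-1}$. Perform steps 3–6 for each block $P$ of level $i$, in stream order. Then set $\tau_i=\tau$ and $K^i=K$.
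>
> 3. Put $K_P=K$. The *candidates* are the restrictions to $P$ of the matrices $x(K_P;w^i,z)$ for which $(w^i,z)$ is good for level $i-1$. If $i=1$, a candidate is its own content. If $i>1$, fix for each candidate a choice of patterns for the children as in Lemma 3.2. Its content is the concatenation of their contents.
>
> 4. Let $x$ be the restriction of $x(K_P;w^i,z)$ to $P$, with $z$ random. Run pass $i$ from state $\tau$ on the content of each candidate. Choose a state that is reached by a set $G$ of candidates with $\mathbf{Pr}(x\in G)\ge2^{-S-1}$. Make this state the new $\tau$.
>
> 5. Choose a maximal set $L_P$ of columns outside $K_P$ for which some $\alpha$ satisfies
> $$\mathbf{Pr}(x_{L_P}=\alpha\mid x\in G)\ge e^{\eta b_i|L_P|}\mu(\alpha).$$
> These columns are *lost* in $P$. The menu of $P$ is the law of $x$ given $x\in G$ and $x_{L_P}=\alpha$. Its open columns are those outside $K_P\cup L_P$.
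>
> 6. Add to $K$ every column that has now been lost in at least $\delta t_i$ blocks of level $i$.

Each step can be carried out. In step 1, a random $w^i$ violates the first requirement with probability at most $8/m^2$, by Markov's inequality. It violates the second with probability at most $1/4$, by Chebyshev's. Step 4 is the pigeonhole principle. In step 5 the empty set qualifies. Moreover, (3.2) holds, because a violating set $J$ could be added to $L_P$.

**Lemma 3.3.** *After stage $i$:*

*(a) Choose any pattern for each block of level $i$, and concatenate their contents. On this input the algorithm ends pass $i$ in state $\tau_i$.*

*(b) Each column is lost in at most $2\delta t_i$ blocks of level $i$.*

*(c) $|K^i|\le\delta m/b_{i-1}$.*

**Proof:** If $i>1$, the input in (a) is also a concatenation of contents of patterns of level $i-1$. By induction, pass $i$ starts in state $\tau_{i-1}$. Step 4 then determines the state after each block.

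A column in $K$ is never lost again during the stage. So it is lost at most $\delta t_i+1\le2\delta t_i$ times, which proves (b).

The conditional probability in step 5 is at most $2^{S+1}\mu(\alpha)$. Therefore

$$|L_P|\le\frac{S+1}{\eta b_i}\le\frac{\delta^2m}{b_{i-1}}.$$

There are $t_i$ blocks, and each column of $K^i$ is lost in at least $\delta t_i$ of them. This proves (c). $\diamond$

### 3.4 The hard matrix

Let $J$ be the set of columns output in state $\tau_p$, and put $K^{p+1}=J$. Since $c\le\delta m/b_p$, Lemma 3.3(c) also holds for $i=p+1$. Choose $w^{p+1}$ and $Z_{p+1}$ as in step 1. Choose $z$ with $(w^{p+1},z)$ good for level $p$, and put $Y^{p+1}=x(J;w^{p+1},z)$.

In each block of level $p$, choose a pattern satisfying (3.3) with $K=J$ and $\omega$ the indicator of $J$. These patterns form a matrix $Y^p$ with at most $\delta mc$ defects in the columns $J$. The choices fixed in step 3 now determine patterns at all lower levels, forming matrices $Y^{p-1},\dots,Y^1$. Let $A=Y^1$. By Lemma 3.3(a), the algorithm outputs $J$ on $A$.

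*Part (a).* Suppose $A_{rj}=1$ with $r\in Z_{p+1}$ and $j\in J$. Since $Y^{p+1}_{rj}=0$, there is an $i\le p$ with $Y^{i+1}_{rj}=0$ and $Y^i_{rj}=1$. Let $Q$ be the block of level $i$ containing $(r,j)$. We cannot have $j\in K_Q$, for then $Y^i_{rj}=w^i_r=0$. Three possibilities remain, and we count each for fixed $i$.

- Column $j$ is lost in $Q$. By Lemma 3.3(b), this accounts for at most $2\delta mc$ positions.
- The position is crowded with respect to the set used in the parent of $Q$ (the set $J$, if $i=p$). That set lies in $K^{i+1}$, so this accounts for at most $c|K^{i+1}|b_i\le\delta mc$ positions.
- The position is a defect. By Lemma 3.2, or by the choice of $Y^p$, this accounts for at most $2\delta mc$ positions.

Thus $C$ has at most $5pc\delta m$ ones in the rows $Z_{p+1}$. Since $m\ge q\ge\delta^{-2}$,

$$|Z_{p+1}|\ge(1-\theta)^{p+1}m-(p+1)\sqrt m\ge m/e-2p\delta m .$$

At least $(1/e-7pc\delta)m\ge m/3$ rows of $C$ are therefore zero.

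*Part (b).* Put $N=A-\theta\mathbf 1\mathbf 1^T$ and $\rho=\theta\sqrt{mn}$. On each block of level 1, $A$ agrees outside the columns $K^1$ with some $z$ satisfying (3.4). Also $|K^1|\le\delta n$. Summing over the blocks gives

$$|f^TNg|\le2\delta mn\quad\text{for all }f\in[-1,1]^m,\ g\in[-1,1]^n. \tag{3.5}$$

Taking all-ones vectors, we get $\sigma_1(A)\ge0.99\rho$ and $\|A\|_F^2\le1.01\rho^2/\theta$. Applying (3.5) to the inner sum below, we get

$$\|NN^T\|_F^2=\sum_{r,j}N_{rj}\sum_{r',j'}N_{r'j}N_{r'j'}N_{rj'}\le2\delta m^2n^2 .$$

So every orthogonal projection $\Pi$ of rank at most $c$ satisfies

$$\|\Pi N\|_F^2=\mathbf{Tr}(\Pi NN^T)\le\sqrt{2c\delta}\,mn=(\rho/20)^2 .$$

In particular, $|A-A_1|_2\le|N|_2\le\rho/20$.

Now take $\Pi=CC^+$. By (a), $|\Pi\mathbf 1|^2\le2m/3$. Hence $\|\Pi A\|_F\le(\sqrt{2/3}+1/20)\rho\le0.87\rho$. For every $X$,

$$\begin{aligned}|A-CX|_2^2&\ge\sigma_1^2(A)-\|\Pi A\|_F^2\ge|A-A_1|_2^2+0.22\rho^2,\\ \|A-CX\|_F^2&\ge\|A\|_F^2-\|\Pi A\|_F^2\ge\|A-A_1\|_F^2+0.22\rho^2 .\end{aligned}$$

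Since $\theta\|A\|_F^2/5\le0.202\rho^2$, Theorem 3.1 follows. $\diamond$

**Remark:** Every hard matrix is close in the 2-norm to the same matrix $\theta\mathbf 1\mathbf 1^T$. The algorithm thus knows a good approximation before reading anything, and still cannot name columns that span one.

## 4 Deterministic algorithms

We now show that both the exponent $1/p$ and the threshold $p=\Theta(1/\epsilon)$ are correct.

**Theorem 4.1.** *Let $0<\epsilon<1$. A deterministic algorithm can find $C,U,R$ satisfying (1.1), with $O(1/\epsilon)$ columns and rows,*

*(a) in $p$ passes with $\tilde O(mn^{1/p}/\epsilon^2)$ bits, for any $p\ge1$;*

*(b) in $O(1/\epsilon)$ passes with $\tilde O(m/\epsilon)$ bits.*

**Corollary 4.1.** *Let $m=n$ and $\log^{-a_1}n\le\epsilon\le1/15$ for a constant $a_1$. Let $a_2$ be a sufficiently large constant. With $n\log^{a_2}n$ bits and at most $\log^{a_2}n$ columns and rows, the number of passes needed to achieve (1.1) deterministically is*

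$$\Theta\Big(\min\Big\{\frac1\epsilon,\ \frac{\log n}{\log\log n}\Big\}\Big).$$

**Proof:** Theorem 4.1 gives the upper bound. If $p$ is at most a sufficiently small constant times the minimum, then $\epsilon\le1/(5p+10)$ and $n^{1/p}$ exceeds any prescribed power of $\log n$. Corollary 3.1 then applies. $\diamond$

### 4.1 What one pass can do

Our first lemma is a deterministic counterpart of the entry sampling of [1]. With $\gamma=\sqrt\epsilon$ it gives item (v) of the Summary. Its proof is in the Appendix. In this subsection, $B$ has at most $m$ rows and at most $m$ columns, and its entries are $O(\log m)$-bit integers.

**Lemma 4.1.** *For $0<\gamma<1$, there is a deterministic one-pass algorithm with $\tilde O(m/\gamma^2)$ bits whose final state determines a matrix $\tilde B$ with the same column lengths as $B$ and $|B-\tilde B|_2\le\gamma\|B\|_F$.*

Any few columns of $\tilde B$ may be quite different from those of $B$. A large set of columns, however, can be trusted as a whole.

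**Lemma 4.2.** *Let $B$ have $N$ non-zero columns, and let $q\ge1$ and $0<\zeta<1$. In one deterministic pass with $\tilde O(mq/\zeta^2)$ bits, one can find a diagonal integer matrix $D$ with $|D|_2\le4\sqrt q$ and at most $N/q+64/\zeta^2$ non-zero entries, such that*

$$|BD^2B^T-BB^T|_2\le5\zeta\|B\|_F^2,\qquad\|BD\|_F^2\le(1+\zeta)\|B\|_F^2 .$$

**Proof:** For the analysis, scale so that $\|B\|_F=1$. Apply Lemma 4.1 with $\gamma=\zeta/(4\sqrt q)$. For each non-zero column, let $\pi_j$ be the least of $1,1/4,1/16,\dots$ that is at least

$$\min\Big\{1,\ \frac1{16q}+\frac{4|B^{(j)}|^2}{\zeta^2}\Big\}.$$

Consider a random $D$ with $D_{jj}=\pi_j^{-1/2}$ with probability $\pi_j$, independently, and zeros elsewhere. It has at most $N/(4q)+16/\zeta^2$ non-zero entries in expectation. Both $\|\tilde BD^2\tilde B^T-\tilde B\tilde B^T\|_F^2$ and $(\|\tilde BD\|_F^2-1)^2$ have expectation

$$\sum_j(1/\pi_j-1)|B^{(j)}|^4\le\zeta^2/4 .$$

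By Markov's inequality, some $D$ keeps all three quantities within four times these bounds. This condition involves only $\tilde B$, so the algorithm takes the first such $D$.

Now $\|BD\|_F^2=\|\tilde BD\|_F^2\le1+\zeta$ and $|(B-\tilde B)D|_2\le\zeta$. Replacing $\tilde B$ by $B$ changes $\tilde BD^2\tilde B^T$ by at most $2\sqrt2\,\zeta$ in the 2-norm, and changes $\tilde B\tilde B^T$ by at most $\zeta/2$. The total error is at most $5\zeta$. $\diamond$

### 4.2 Choosing the columns and rows

The last lemma is a variant of the selection results of [5, 8]. We prove it in the Appendix, because we need to know what information each choice uses.

**Lemma 4.3.** *Let $V$ have $k$ orthonormal columns, let $E=B-BVV^T$, and suppose $|E|_2^2\le9\|B\|_F^2/k$. One can choose at most $3k$ columns $C$ of $B$, one at a time, so that*

$$|B-CC^+B|_2^2\le225\|B\|_F^2/k .$$

*Each choice depends only on $V$, $\|B\|_F$, the column lengths of $E$, and the columns of $E^TE$ at the indices already chosen.*

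**Proof of Theorem 4.1:** For the analysis, scale so that $\|A\|_F=1$. Put $k=\lceil2000/\epsilon\rceil$. If $k\ge n$, store $A$ and return an exact decomposition. Otherwise, during the first pass obtain $\tilde A$ from Lemma 4.1 with $\gamma=1/\sqrt k$.

We will find $C$ and $R$ for which $|A-CC^+A|_2^2$ and $|A-AR^+R|_2^2$ are at most $451/k$. With $U=C^+\tilde AR^+$, the triangle inequality then gives

$$|A-CUR|_2\le(2\sqrt{451}+1)/\sqrt k\le\sqrt\epsilon .$$

(a) We may assume $p\le\log_2n$. Put $q=2n^{1/p}$ and $\zeta=1/(10kp)$. Start with $B=A$. In each of the first $p-1$ passes, apply Lemma 4.2 and replace $B$ by $BD$. We store only the accumulated scale factors, which are at most $(4\sqrt q)^p\le n^3$. At the end, $\|B\|_F^2\le2$ and $|BB^T-AA^T|_2\le1/k$, and $B$ has at most $n^{1/p}+128/\zeta^2$ non-zero columns.

Store these columns in the last pass. Apply Lemma 4.3 with $V$ the top $k$ right singular vectors of $B$, discarding any zero column it chooses. The corresponding columns $C$ of $A$ satisfy

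$$|A-CC^+A|_2^2\le|B-CC^+B|_2^2+1/k\le451/k .$$

Treat $A^T$ in the same way, in parallel. This leaves at most $mn^{1/p-1}+128/\zeta^2$ rows, each of length $n$, so they also fit in memory.

(b) Let $V_0$ hold the top $k$ right singular vectors of $\tilde A$. Then $|A-AV_0V_0^T|_2\le2/\sqrt k$. Round a polynomially large multiple of $V_0$ to an integer matrix $W$, so that an orthonormal basis $V$ of its range satisfies $|VV^T-V_0V_0^T|_2\le1/\sqrt k$. Lemma 4.3 now applies to $A$ and $V$.

Compute $AW$ in the second pass and $A^TAW$ in the third. Together with $W$, these determine $E^TE-A^TA$. The diagonal of $A^TA$ is known from the first pass. After each choice $j$, use one pass to fetch $A^{(j)}$ and another to compute $A^TA^{(j)}$. This supplies all that the next choice needs. Rows are treated in parallel. In total we use $O(k)$ passes and $\tilde O(mk)$ bits. $\diamond$

## 5 Conclusions and Future Directions

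For fixed small $\epsilon$, a CUR approximation of an $n\times n$ matrix takes two passes and $\tilde O(n)$ bits with randomness. Without randomness, two passes require $n^{3/2}$ bits, up to logarithmic factors. Further passes lower the exponent to $1+1/p$ and no more, until their number is of order $1/\epsilon$.

Two questions remain. Our lower bound loses a polynomial factor in $c$, so it gives the exact exponent only when $c=n^{o(1)}$. What is the tradeoff for polynomially many columns? Also, our algorithms use exhaustive search between entries. They show that the bound on passes and memory is tight, but they do not meet the requirement in [9] that little time be spent on each entry. Can the same tradeoff be achieved under that requirement?

## Appendix

**Proof of Lemma 3.1:** Write $b=b_i$, and fix a block $Q$ with distribution $\nu$. Give each position an independent uniform random number, to be used as a coin.

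A *script* of length $l$ is a sequence of $l$ distinct open columns, each marked or unmarked. To run a script, visit the positions of $Q$ in those columns, column by column, in a fixed order within each column. The *driver* of $(r,j)$ is $w_r$ if $j$ is marked and $w_r$ has not yet been used in this run. Otherwise it is $z_{rj}$. The $bl$ drivers of a fixed script are independent bits with mean $\theta$.

At each position $e$ we generate a bit $y_e$. Let $\pi$ be the probability under $\nu$ that $y_e=1$, given the bits already generated. Using the coin at $e$, couple $y_e$ monotonically with the driver, so that $y_e$ has conditional mean $\pi$. Let $I_e$ indicate that the driver is 0 and $y_e=1$. This event has conditional probability $\max\{\pi-\theta,0\}$. The generated bits are distributed according to the marginal of $\nu$.

Let $\ell_e=\theta/\pi$ if $y_e=1$, and $\ell_e=(1-\theta)/(1-\pi)$ otherwise. Put $\beta=|\pi-\theta|$. Conditionally on the past,

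$$\mathbf E\sqrt{\ell_e}=\sqrt{\pi\theta}+\sqrt{(1-\pi)(1-\theta)}\le\sqrt{1-\beta^2}\le1-\beta^2/2 .$$

When $I_e=1$ we have $\ell_e\le1$. Therefore

$$\mathbf E\big(\sqrt{\ell_e}\,(1+\delta)^{I_e}\big)\le1-\beta^2/2+\delta\beta\le e^{\delta^2/2}.$$

By (3.2), $\prod_e\ell_e\ge e^{-\eta bl}$. Multiplying the conditional bounds gives

$$\mathbf E\big((1+\delta)^{\sum_eI_e}\big)\le e^{(\eta+\delta^2)bl/2}=e^{5\delta^2bl/8}.$$

Say that the script *fails* if $\sum_eI_e>\delta bl$. Since $\ln(1+\delta)\ge7\delta/8$ and $b\ge q$, it fails with probability at most $e^{-\delta^2bl/4}\le m^{-4l}$. There are at most $m$ blocks, each with at most $(2m)^l$ scripts of length $l$. So the probability that any script fails is at most

$$m\sum_{l\ge1}(2/m^3)^l\le4/m^2 .$$

Suppose none fails. Given $Q$, $K$ and $\omega$, list all open columns in decreasing order of weight, and mark those in $K$. Run this script, and extend the generated bits to a pattern $y$. At every uncrowded position the driver equals $x(K;w,z)_{rj}$, so every defect has $I_e=1$.

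Each prefix of the run is itself the run of a script. Hence, for every $l$, the first $l$ columns contain at most $\delta bl$ defects. Summation by parts gives (3.3), so $(w,z)$ is good. $\diamond$

**Proof of Lemma 4.1:** View a 0/1 matrix as a bipartite graph. We first approximate graphs of bounded degree by repeated halving, in the spirit of [18] and of streaming graph sparsification [17]. We then reduce the general case to that one.

*Bounded degrees.* Let $G$ have row degrees at most $d$ and column degrees at most $d'$. Put $h=\lceil2\log_2m\rceil+1$, let $0<\beta\le1/h$, and put $\Delta=\lceil2\beta^{-2}\ln(7m)\rceil$. Keep buffers numbered $0,1,\dots$. An edge in buffer $l$ has weight $2^l$, and new edges enter buffer 0.

Suppose a buffer contains a non-empty subgraph $T$ of minimum degree at least $\Delta$. Let $D_1,D_2$ be its diagonal matrices of row and column degrees. Sign its edges, obtaining a matrix $T^\pm$, so that:

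- $|D_1^{-1/2}T^\pm D_2^{-1/2}|_2\le\beta$;
- at each vertex, the sum of the signs has absolute value at most $\beta$ times the degree.

Such signs exist. For fixed $n_1\times n_2$ matrices $M_e$ and independent uniform signs $\xi_e$, it is shown in [19] that

$$\mathbf{Pr}\Big(\Big|\sum_e\xi_eM_e\Big|_2\ge\beta\Big)\le(n_1+n_2)e^{-\beta^2/(2v)},\qquad v=\max\Big\{\Big|\sum_eM_eM_e^T\Big|_2,\Big|\sum_eM_e^TM_e\Big|_2\Big\}.$$

Here $v\le1/\Delta$. Adding Hoeffding's bound at each vertex, random signs fail with probability at most $6me^{-\beta^2\Delta/2}<1$.

Negate all signs if necessary so that at most half are positive. Move the positive edges to the next buffer and delete the negative ones. Repeat while such a subgraph exists. Each buffer then holds at most $2m\Delta$ edges. At most $m^2/2^l$ edges ever enter buffer $l$, so at most $h$ buffers are used.

At any vertex, the total weight entering buffer $l+1$ is at most $1+\beta$ times the total weight entering buffer $l$. So the weight entering any buffer is at most three times the degree in $G$. The stored weighted matrix differs from $G$ by $\sum2^lT^\pm$, summed over all halvings. For unit vectors $f,g$, the Cauchy–Schwarz inequality gives

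$$\Big|\sum2^lf^TT^\pm g\Big|\le\beta\Big(\sum2^lf^TD_1f\Big)^{1/2}\Big(\sum2^lg^TD_2g\Big)^{1/2}\le3h\beta\sqrt{dd'}. \tag{A.1}$$

*Arbitrary degrees.* Let $M$ be a power of two. A *filter* for a stream of at most $M$ edges has classes $d=1,2,4,\dots,2M$. In class $d$, a row is full at degree $d$ and a column is full at degree $4M/d$. An arriving edge joins the first class in which neither endpoint is full. If there is no such class, the edge is rejected.

No column is ever full in class 1, and no row is ever full in class $2M$. So each rejected edge has, for some $d$, its row full in class $d$ and its column full in class $2d$. If class $d$ receives $e_d$ edges, it has at most $e_d/d$ full rows. Class $2d$ has at most $d/2$ full columns. Since the edges are distinct, at most $\sum_de_d/2\le M/2$ are rejected.

Send the rejected edges to a filter for $M/2$ edges, and so on; a filter for one edge rejects nothing. To avoid knowing the length of the stream, cut it into pieces of lengths $1,2,4,\dots$, and give each piece its own chain of filters. This partitions any 0/1 matrix $G$, as it arrives, into $O(\log^3m)$ classes, each with $dd'\le4\|G\|_F^2$. Apply the buffer algorithm to each class.

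*Integer entries.* Splitting by sign and binary digit, write $B$ as a sum of $O(\log m)$ matrices $\pm2^sG$. Each $G$ is a 0/1 matrix with $2^s\|G\|_F\le\|B\|_F$. By (A.1), the total error is $O(\beta\log^5m)\|B\|_F$. A suitable $\beta=\Theta(\gamma/\log^5m)$ makes this at most $\gamma\|B\|_F/2$, using $\tilde O(m/\gamma^2)$ bits.

Record also the squared column lengths. Let $\tilde B$ be the lexicographically first integer matrix with these lengths that lies within $\gamma\|B\|_F/2$ of the stored approximation in the 2-norm. One exists, because $B$ qualifies. The triangle inequality completes the proof. $\diamond$

**Proof of Lemma 4.3:** Scale so that $\|B\|_F=1$. Let $v_j^T$ be the rows of $V$, and put $e_j=\sqrt kE^{(j)}/3$ and $s=3k$. Then $\sum_jv_jv_j^T=I$. The matrix $G=\sum_je_je_j^T$ satisfies $0\preceq G\preceq I$ and $\mathbf{Tr}\,G\le s$.

Start with $X=0$ and $Y=0$. Each of $s$ steps chooses an index $j$ and a weight $t>0$, adds $te_je_j^T$ to $X$, and adds $tv_jv_j^T$ to $Y$.

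For $Y$ we use the following fact from [4, Lemma 3.4 and the proof of Lemma 3.5]. Suppose $Y\succ lI$ and $\mathbf{Tr}(Y-lI)^{-1}\le1/2$. Then there are numbers $\mathcal L_j$, determined by $Y,l,v_j$, with $\sum_j\mathcal L_j\ge1/2$. Whenever $0<1/t\le\mathcal L_j$, the matrix $Y+tv_jv_j^T$ satisfies the same two hypotheses with $l+1$ in place of $l$. We start at $l=-2k$.

The matrix $X$ always has rank at most $s$. Let $\lambda_1,\dots,\lambda_s$ be its largest eigenvalues, padded with zeros if necessary. We maintain

$$X\prec uI,\qquad\Psi_u(X)=\sum_{i\le s}\frac1{u-\lambda_i}\le\frac14,$$

starting at $u=4s$ and increasing $u$ by 4 at each step. Put

$$M=((u+4)I-X)^{-1},\qquad g=\Psi_u(X)-\Psi_{u+4}(X),\qquad\mathcal U_j=\frac{e_j^TM^2e_j}g+e_j^TMe_j .$$

We have $g\ge4\sum_{i\le s}(u+4-\lambda_i)^{-2}$. For $H\succeq0$, the quantity $\mathbf{Tr}(GH)$ is at most the sum of the $s$ largest eigenvalues of $H$. Hence

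$$\sum_j\mathcal U_j\le1/4+\Psi_{u+4}(X)<1/2 .$$

So some $j$ has $\mathcal L_j>\mathcal U_j\ge0$. Choose the first such $j$, with $t=1/\mathcal L_j$. Since $1/t>e_j^TMe_j$, the new $X$ is strictly below $(u+4)I$. The difference $\Psi_u(X)-\mathbf{Tr}(uI-X)^{-1}$ does not depend on $X$, so the Sherman–Morrison formula gives

$$\Psi_{u+4}(X+te_je_j^T)=\Psi_{u+4}(X)+\frac{e_j^TM^2e_j}{1/t-e_j^TMe_j}\le\Psi_u(X).$$

The number $\mathcal U_j$ depends only on the earlier weights and on the Gram matrix of $e_j$ and the vectors already chosen. Thus each choice uses only the information allowed.

After $s$ steps, $Y\succ kI$ and $X\prec24kI$. Let $\Gamma$ have one column for each step, equal to $\sqrt t$ times the $j$-th unit vector. Then $V^T\Gamma$ has full row rank, $|(V^T\Gamma)^+|_2^2\le1/k$, and $|E\Gamma|_2^2\le216$. The columns of $B\Gamma$ lie in the span of $C$, and

$$B-B\Gamma(V^T\Gamma)^+V^T=E-E\Gamma(V^T\Gamma)^+V^T .$$

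The two terms on the right have orthogonal row spaces. The squared 2-norm is therefore at most $9/k+216/k=225/k$. $\diamond$
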